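# Discrete Flow Matching: Sharp Step Complexity Under Arbitrary Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching (DFM) transports a source distribution to a target on $\mathbb Z_m^d$ along the Markovian projection of a mixture of bridges, built from a coupling of the two. For uniform random walk bridges and an arbitrary coupling, Pham, Conforti, Ren and Durmus showed that $\tilde O(d^2/\varepsilon^2)$ steps of a frozen-rate sampler give Kullback–Leibler error $\varepsilon^2$. We determine how far this can be improved. For every coupling that changes all coordinates, $\tilde O(d^{3/2}/\varepsilon^2)$ steps suffice, and doubling the vocabulary puts any coupling in this form. We prove a matching lower bound on the error of the output law, for the exact score and every time grid. The linear rate of discrete diffusion therefore does not extend to general couplings. When the coupling may leave coordinates fixed, we show that $d^2/\varepsilon^2$ is itself optimal up to logarithms.

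## 1 Introduction

Flow Matching builds a generative model from a coupling of a source $\mu_0$ and a target $\mu_1$, together with a bridge joining paired points. Its discrete versions [2, 3] generate samples with a continuous-time Markov chain, whose rates are usually frozen between the points of a time grid. The number of grid points is the number of network evaluations.

Pham, Conforti, Ren and Durmus [1] analyzed this sampler with no assumption on the coupling. For the uniform random walk (URW) bridge, they reach KL error $\varepsilon^2$ in $\tilde O(d^2/\varepsilon^2)$ steps. For discrete diffusion driven by the same walk, $\tilde O(d/\varepsilon^2)$ steps suffice [4]. The diffusion analysis uses a transitivity identity for the score which, as noted in [1], fails for DFM. This leaves open whether the extra factor $d$ is real.

**Our contribution.** The answer depends on whether the coupling leaves coordinates fixed.

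- If it does not, $\tilde O(d^{3/2}/\varepsilon^2)$ steps suffice (Theorem 1). This covers every coupling once source and target are written in separate copies of the vocabulary (Corollary 1).
- This rate is optimal. Some couplings with disjoint source and target vocabularies require $\Omega(d^{3/2}/\varepsilon^2)$ steps (Theorem 2).
- With fixed coordinates, $\Omega(d^2/\varepsilon^2)$ steps can be required (Proposition 1).

Both lower bounds concern the law of the final sample. They hold for the exact score, for grids chosen with knowledge of the coupling, and for $m$ polynomial in $d/\varepsilon$.

**Notation.** The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants, and $\tilde O$ hides logarithms. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $x^{-i}$ for $x$ without its coordinate $x^i$. For positive vectors,
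$$D(a\|b)=\sum_s\big(a_s\log(a_s/b_s)-a_s+b_s\big).$$
Square roots of vectors are taken entrywise.

## 2 Discrete Flow Matching

### 2.1 The interpolant and its Markovian projection

We use the URW model of [1], with $m\ge2$. The coordinates of the reference walk are independent, with kernel
$$P_t(y,z)=e^{-t}\mathbf 1_{y=z}+(1-e^{-t})/m .$$
Draw $W=(X_0,X_1)$ from a coupling $\pi$ and join its endpoints by a bridge of this walk. The result is the interpolant $X^{\rm I}_t$, with law $\mu_t$. Given $W$, its coordinates are independent, with laws
$$\rho_t^i(y\mid W)=\frac{P_t(X_0^i,y)\,P_{1-t}(y,X_1^i)}{P_1(X_0^i,X_1^i)} .\tag{1}$$

Suppose $X_0^i\ne X_1^i$. Expanding (1) shows that the coordinate is $X_0^i$, $X_1^i$, or a fresh uniform letter, with respective probabilities
$$a_t=\frac{e^{1-t}-1}{e-1},\qquad b_t=\frac{e^t-1}{e-1},\qquad c_t=(e-1)a_tb_t .\tag{2}$$

Put $\beta_t=1/(e^{1-t}-1)$, so that $1/2\le\beta_t\le1/(1-t)$. For $s\neq0$, the bridge and the Markovian projection jump from $x$ to $x+se_i$ at the respective rates
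$$q_t^W(x,i,s)=\frac{1/m+\beta_t\mathbf 1\{x^i+s=X_1^i\}}{1+m\beta_t\mathbf 1\{x^i=X_1^i\}},\qquad q_t(x,i,s)=\mathbb E\big[q_t^W(x,i,s)\mid X_t^{\rm I}=x\big].\tag{3}$$
The projection $X^{\rm M}_t$ has marginals $\mu_t$ [1, Theorem 1], and its score is $mq_t$. We write $q_t(x)$ for the vector of all rates at $x$, and $q_t^i(x)$ for those of coordinate $i$.

### 2.2 Generative process

Take a grid $0=t_0<\dots<t_K\le1$ with $h_k=t_{k+1}-t_k$, and estimates $\hat q_k$ of $q_{t_k}$. The DMPM sampler used in [1], which is τ-leaping on the torus, starts from $\hat X_0\sim\mu_0$ and sets
$$\hat X_{k+1}^i=\hat X_k^i+\sum_{s\ne0}s\,Z_{k,i,s}\pmod m,\qquad Z_{k,i,s}\sim{\rm Poisson}\big(h_k\hat q_k(\hat X_k,i,s)\big).$$
The Poisson variables are independent given $\hat X_k$. Let $\hat\mu$ be the law of $\hat X_K$. The *exact score* is the choice $\hat q_k=q_{t_k}$.

## 3 Main Results

### 3.1 Matching upper and lower bounds

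We need only the entropy part of the approximation assumption of [1].

**Assumption M (Approximation Error).**
$$\sum_{k<K} h_k\,\mathbb E\, D\big(q_{t_k}(X^{\rm I}_{t_k})\,\|\,\hat q_k(X^{\rm I}_{t_k})\big)\le\tilde\varepsilon^2 .$$

Fix an early-stopping parameter $\eta\in(0,1/2]$. On $[0,1-\eta]$ all true rates are at least $\eta/(2m^2)$. We raise any smaller estimate to this value, which can only decrease the loss in Assumption M.

Our grid is refined near both endpoints:
$$t_0=0,\qquad \frac{t_k}{1-t_k}=\min\Big\{h(1+h)^{k-1},\frac{1-\eta}{\eta}\Big\}\quad(k\ge1).\tag{4}$$
It stops on reaching $1-\eta$, after $K\lesssim h^{-1}\log(1/(h\eta))$ steps. The coupling enters through the mean fraction $\phi$ of coordinates that it fixes:
$$\phi=\frac1d\sum_{i=1}^d\pi(X_0^i=X_1^i),\qquad \kappa=\min\{d,\,1+m\phi\},\qquad L=\log(2m/\eta).$$

**Theorem 1.** *Let $\pi$ be any coupling, and use the grid (4) with $h\le d^{-3/2}$. Under Assumption M,*
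$${\rm KL}(\mu_{1-\eta}\,|\,\hat\mu)\lesssim L\tilde\varepsilon^2+L^3d^{3/2}\sqrt\kappa\,h .$$

The step complexity is therefore $\tilde O(d^{3/2}\sqrt\kappa/\varepsilon^2)$. The approximation term also improves: in [1] it is of order $m^2\eta^{-2}\tilde\varepsilon(\sqrt{dm}+\tilde\varepsilon)$.

**Corollary 1.** *Let $\pi$ be any coupling on $\{0,\dots,m-1\}^d$ and let $\varepsilon\in(0,1)$. Add $m$ to every target letter, run DFM on $\mathbb Z_{2m}^d$, and reduce the output modulo $m$. If Assumption M holds for this model, then $\tilde O(d^{3/2}/\varepsilon^2)$ steps give total variation (TV) distance $O\big(\varepsilon+\tilde\varepsilon\sqrt{\log(md/\varepsilon)}\big)$ from $\mu_1$.*

The exponent $3/2$ cannot be lowered.

**Theorem 2.** *Let $d$ exceed a universal constant, let $K_*\ge1$, and let $m\ge(dK_*)^{120}$. There is a coupling whose source and target use disjoint sets of letters, with the following property. For the exact score, every grid with $K\le K_*$ and $t_K\ge3/4$, and $\nu\in\{\mu_{t_K},\mu_1\}$,*
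$$\min\big\{{\rm KL}(\nu\,|\,\hat\mu),\ \|\nu-\hat\mu\|_{\rm TV}\big\}\gtrsim\min\{1,d^{3/2}/K\}.$$

Taking $K_*=c\,d^{3/2}/\varepsilon^2$ shows that, for $\varepsilon\le c$, KL error $\varepsilon^2$ requires $\Omega(d^{3/2}/\varepsilon^2)$ steps. Here $\kappa=1$ and we may take $\log m\asymp\log(d/\varepsilon)$, so Theorems 1 and 2 agree up to logarithms. Theorem 1 is also sharp at the other extreme, $\kappa=d$.

**Proposition 1.** *Let $d\ge2$, let $K_*\ge1$, and let $m\ge Cd^2K_*^2$ be even. There is a coupling, with fixed coordinates, for which the lower bound of Theorem 2 holds with $d^2$ in place of $d^{3/2}$.*

### 3.2 Methodology: a sketch of the proofs

**Upper bound.** A step of length $h$ contains about $dh$ jumps. If each jump could change the rates of all $d$ coordinates by a constant, the total error would be $d^2h$. The noise in the bridge prevents this.

**Lemma 1 (Total Influence on a Rate).** *Let $0<t\le1-\eta$ and $Y=X_t^{\rm I}$. For every coordinate $j$,*
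$$\sum_{i\ne j}\mathbb E\,D\Big(q_t^j(Y)\,\Big\|\,\mathbb E[q_t^j(Y)\mid Y^{-i}]\Big)\lesssim\frac{L\sqrt{d\kappa}}{\sqrt t\,(1-t)} .$$

The projected rate is the best predictor of the bridge rate. The influence of $Y^i$ is thus at most the increase in prediction loss when $Y^i$ is resampled. Summed over $i$, these increases equal the correlation of the loss with a sum of conditionally independent centered variables. That sum has size $\sqrt d$ when all coordinates move. A fixed coordinate carries only $O(1/m)$ noise, which accounts for $\kappa$.

**Lower bound.** We hide a Reed–Solomon codeword of dimension $n\asymp d$ in the pair $(X_0,X_1)$. Suppose that $n-1$ of its symbols are visible and the sampler reveals two more in one step. It draws them independently, so they almost always violate the code. Two further ingredients are needed.

First, the number of visible symbols must stay near $n$. We store $n$ symbols in source letters, $n$ in target letters, and about $(e-1)n$ as sums of one source letter and one target letter. By (2), the mean number visible at time $t$ is
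$$n\big(a_t+b_t+(e-1)a_tb_t\big)=n .\tag{5}$$
The count fluctuates on the scale $\sqrt d$, so it visits $n-1$ about $\sqrt d$ times. Each visit produces a violation with probability about $dh$.

Second, a violation would normally disappear as source letters are erased. We add components of very small weight to the coupling, which dominate the posterior after a violation. The exact score then writes an unlikely pattern into the target letters, where it remains.

Complete proofs are in Appendix A.

## 4 Related works

**Discrete Diffusion Models.** Dmitriev, Huang and Wei [4] prove the rate $\tilde O(d/\varepsilon^2)$ for uniform diffusion, with an algorithm-specific lower bound linear in $d$. For masked diffusion, Liang, Tan, Shroff and Liang [5, Theorem 3] obtain a TV lower bound from coordinates that must agree and are revealed simultaneously. We borrow this device to rule out coarse grids. Reed–Solomon codes were used as hard targets for masked diffusion by Chen, Cong and Li [6]. Under masking, the number of visible symbols crosses the code dimension once. Identity (5) makes it cross repeatedly.

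**Flow Matching.** The closest work is [1], whose model, sampler and Girsanov starting point we use. Wan et al. [7] study mixture paths. They prove $\tilde O(d^2m/\varepsilon^2)$ for τ-leaping, and a one-step lower bound on the path KL of the Euler sampler. Their location-corrected sampler attains a $d^{3/2}$ rate when the posterior is time-independent, using a second evaluation within each step.

For Brownian bridges with arbitrary couplings, Han [8] proves a bound quadratic in $d$ and shows that path KL can greatly exceed terminal KL. This is why we prove lower bounds for the output law. The Cauchy–Schwarz step in Lemma 1 parallels the classical $\sqrt d$ bound on the total influence of monotone Boolean functions [9, Chapter 2].

| Reference | Setting | Measure | Steps |
|---|---|---|---|
| [4] | uniform diffusion | KL | $\tilde O(d/\varepsilon^2)$ |
| [7] | mixture path, τ-leaping | TV | $\tilde O(d^2m/\varepsilon^2)$ |
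| [1] | URW, any coupling | KL | $\tilde O(d^2/\varepsilon^2)$ |
| **Theorem 1** | URW, any coupling | KL | $\tilde O(d^{3/2}\sqrt\kappa/\varepsilon^2)$ |
| **Theorem 2** | URW, worst case with $\kappa=1$ | KL | $\Omega(d^{3/2}/\varepsilon^2)$ |
| **Proposition 1** | URW, worst case with $\kappa=d$ | KL | $\Omega(d^2/\varepsilon^2)$ |

**Table 1:** Steps needed for KL error $\varepsilon^2$ or TV error $\varepsilon$.

## 5 Conclusion and Limitations

Up to logarithms, the worst-case KL step complexity of this sampler is $d^2/\varepsilon^2$ over all couplings, and $d^{3/2}/\varepsilon^2$ once source and target vocabularies are separated.

The lower bounds concern this sampler on deterministic grids, and do not apply to event-driven simulation. They use polynomially large vocabularies, whose degree we have not optimized. In TV they settle the exponent of $d$ but leave the dependence on $\varepsilon$ between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. We do not determine the optimal rate for bounded $m$ or intermediate $\kappa$, and we do not treat the nearest-neighbor walk.

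## A Technical Proofs

### A.1 Estimates on the rates

For $a,b>0$,
$$(\sqrt a-\sqrt b)^2\le D(a\|b)\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2.\tag{6}$$
To check this, take $b=1$ and $a=u^2$. The left gap is $2u(u\log u-u+1)\ge0$. The right gap vanishes at $u=1$. For $u\le1$ its derivative is $-4(u\log u-u+1)\le0$. For $u\ge1$ its derivative starts at zero and its second derivative is $6-4/u-2/u^2\ge0$.

**Lemma 2.** *For $0\le t<1$, with $t>0$ in (c) and (d):*

*(a) Every rate in (3) is at least $(1-t)/(2m^2)$, and the rates of one coordinate sum to at most $2/(1-t)$.*

*(b) $\mathbb E\sum_s q_t^W(X_t^{\rm I},i,s)=\mathbb E|q_t^i(X_t^{\rm I})|_1\le3$.*

*(c) $\sum_s\mu_t(x-se_i)\,q_t(x-se_i,i,s)\le2\mu_t(x)/t$.*

*(d) $|\partial_t\log q_t(x,i,s)|\le 2d/(t(1-t))$.*

*Proof.* Part (a) follows from (3). Also by (3), the bridge rates of coordinate $i$ sum to at most $1+\beta_t\mathbf 1\{x^i\ne X_1^i\}$. By (1), this indicator has mean at most $(1-t)/(1-e^{-1})$, which gives (b).

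Next, (1) and (3) give
$$\mu_t(x)q_t(x,i,s)=\mathbb E\Big[\frac{P_t(X_0^i,x^i)P_{1-t}(x^i+s,X_1^i)}{mP_1(X_0^i,X_1^i)}\prod_{j\ne i}\rho^j_t(x^j\mid W)\Big].$$
Sum over the letter before the jump, and use $mP_t\ge1-e^{-t}\ge t/2$, to get (c).

This expression and $\mu_t(x)$ are nonnegative, time-independent combinations of products of $d$ factors $P_t$ and $d$ factors $P_{1-t}$. Since $|\partial_t\log P_t|\le1/t$, part (d) follows. ∎

In particular, on $[0,1-\eta]$ the ratio of any two true rates is at most $e^{2L}$.

### A.2 Proof of Lemma 1: Total Influence

Write $q=q_t^j$ and $\bar q_i=\mathbb E[q(Y)\mid Y^{-i}]$. Let $R=R(W,Y^j)$ be the vector of bridge rates of coordinate $j$, so that $q(Y)=\mathbb E[R\mid Y]$. Define the loss
$$\ell(W,y)=D\big(R(W,y^j)\,\|\,q(y)\big).$$

For $i\ne j$, let $Y^{(i)}$ be $Y$ with coordinate $i$ replaced by an independent uniform letter. For any σ-field $\mathcal G$ and any $\mathcal G$-measurable $g$, expanding $D$ gives
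$$\mathbb ED(F\|g)=\mathbb ED\big(F\,\|\,\mathbb E[F|\mathcal G]\big)+\mathbb ED\big(\mathbb E[F|\mathcal G]\,\|\,g\big).$$
Apply this with $g=q(Y^{(i)})$, first to $F=R$ given $(Y,Y^{(i)})$, and then to $F=q(Y)$ given $Y^{(i)}$. We obtain
$$\mathbb E\ell(W,Y^{(i)})-\mathbb E\ell(W,Y)=\mathbb ED\big(q(Y)\|q(Y^{(i)})\big)\ge\mathbb ED\big(q(Y)\|\bar q_i\big).$$

The left side equals $\mathbb E[\ell(W,Y)\xi_i]$, where
$$\xi_i=\frac1{m\rho_t^i(Y^i\mid W)}-1 .$$
Given $W$, the $\xi_i$ are independent and centered. By (1),
$$\mathbb E[\xi_i^2\mid W]\le\max_y\frac1{m\rho^i_t(y\mid W)}\le\frac{4mP_1(X_0^i,X_1^i)}{t(1-t)}\le\frac{4\big(1+m\mathbf 1\{X_0^i=X_1^i\}\big)}{t(1-t)} .$$

Moreover $0\le\ell(W,Y)\le2L|R|_1+|q(Y)|_1$. Hence Lemma 2(a,b) gives $\mathbb E\ell(W,Y)^2\lesssim L^2/(1-t)$. By Cauchy–Schwarz,
$$\sum_{i\ne j}\mathbb ED\big(q(Y)\|\bar q_i\big)\le\mathbb E\Big[\ell(W,Y)\sum_{i\ne j}\xi_i\Big]\lesssim\frac{L\sqrt{d(1+m\phi)}}{\sqrt t\,(1-t)} .$$

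Each summand is also at most $2L\,\mathbb E|q(Y)|_1\le6L$, because the linear terms of $D$ cancel in expectation. This lets us replace $1+m\phi$ by $\kappa$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Put $f_t=\sqrt{q_t}$. Data processing and Girsanov's formula for jump processes give, as in [1],
$${\rm KL}(\mu_{1-\eta}|\hat\mu)\le\sum_k\int_{t_k}^{t_{k+1}}\mathbb ED\big(q_t(X_t^{\rm M})\,\|\,\hat q_k(X_{t_k}^{\rm M})\big)\,dt .$$
Every ratio $q_t/\hat q_k$ is at most $e^{2L}$. By (6), the triangle inequality and Assumption M,
$${\rm KL}(\mu_{1-\eta}|\hat\mu)\lesssim L\tilde\varepsilon^2+L\,E_{\rm disc},\qquad E_{\rm disc}=\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\big|f_t(X^{\rm M}_t)-f_{t_k}(X^{\rm M}_{t_k})\big|^2dt.\tag{7}$$

**Effect of a jump.** Define
$$\Gamma_t=\sum_{x,i,s}\mu_t(x)q_t(x,i,s)\,|f_t(x+se_i)-f_t(x)|^2 .$$
Split $f_t$ into its blocks $f_t^j=\sqrt{q^j_t}$. By Lemma 2(a,b), the blocks $j=i$ contribute at most $12d/(1-t)$. For $j\ne i$, set
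$$G_{ij}(x)=D\big(q_t^j(x)\,\|\,\mathbb E[q_t^j(Y)\mid Y^{-i}=x^{-i}]\big),\qquad Y=X_t^{\rm I}.$$
The conditional expectation is the same at $x$ and at $x+se_i$, so (6) gives
$$|f_t^j(x+se_i)-f_t^j(x)|^2\le2G_{ij}(x)+2G_{ij}(x+se_i).$$
Use Lemma 2(a) for the first term and Lemma 2(c) for the second. With Lemma 1, this yields
$$t(1-t)\Gamma_t\lesssim d+\sum_j\sum_{i\ne j}\mathbb EG_{ij}(Y)\lesssim\frac{Ld^{3/2}\sqrt\kappa}{\sqrt t\,(1-t)} .\tag{8}$$

**Effect of a step.** The step $k=0$ contributes at most $6dh$ to $E_{\rm disc}$, by Lemma 2(b). For $k\ge1$, the grid (4) satisfies
$$h_k\le h\,t_k(1-t_{k+1})\le h\,u(1-u)\qquad\text{for }u\in[t_k,t_{k+1}].$$
Let $Q_u$ be the generator of $X^{\rm M}$. Dynkin's formula reads
$$f_t(X^{\rm M}_t)-f_{t_k}(X^{\rm M}_{t_k})=\int_{t_k}^t(\partial_uf_u+Q_uf_u)(X_u^{\rm M})\,du+M_t,$$
where $M$ is a martingale with $\mathbb E|M_t|^2=\int_{t_k}^t\Gamma_u\,du$. Cauchy–Schwarz and Lemma 2 give
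$$\mathbb E|Q_uf_u(X_u^{\rm M})|^2\le\frac{2d}{1-u}\Gamma_u,\qquad\mathbb E|\partial_uf_u(X_u^{\rm M})|^2\le\frac{3d^3}{u^2(1-u)^2}.$$
Since $dh\le1$, it follows that
$$\mathbb E\big|f_t(X^{\rm M}_t)-f_{t_k}(X^{\rm M}_{t_k})\big|^2\lesssim\int_{t_k}^{t_{k+1}}\Big(\Gamma_u+\frac{d^3h_k}{u^2(1-u)^2}\Big)du .$$
Integrate in $t$ and sum over $k$. Using (8) and $h\le d^{-3/2}$,
$$E_{\rm disc}\lesssim dh+h\int_0^{1-\eta}u(1-u)\Gamma_u\,du+d^3h^2\lesssim L^2d^{3/2}\sqrt\kappa\,h .$$
Together with (7), this proves Theorem 1.

In Corollary 1 we have $\kappa=1$. The proof of Lemma 2(b) gives $\|\mu_{1-\eta}-\mu_1\|_{\rm TV}\le2d\eta$. Choose $\eta=\varepsilon/(2d)$ and $h=\varepsilon^2/(L^3d^{3/2})$, and apply Pinsker's inequality. ∎

### A.4 Proof of Theorem 2: The Lower Bound

Set
$$n=\lfloor d/8\rfloor,\qquad n'=\lfloor(e-1)n\rfloor,\qquad\delta=(dK_*)^{-4},\qquad\theta=\min\{1,n^{3/2}/K\}.$$
Fix a prime $p\in[\delta^{-4},2\delta^{-4}]$. Then $m\ge p^7$.

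#### The coupling

**Letters.** For an odd prime $r$, the integers $2rk+(k^2\bmod r)$, $0\le k<r$, have distinct nonzero differences [10]. Taking $r\in[2p^3,4p^3]$ gives a set $A\subset\mathbb Z_m$ of $2p^3$ letters whose nonzero differences are distinct modulo $m$.

Split $A$ into a source alphabet $A_0$ and a target alphabet $A_1$, and identify each with $\mathbb F_p^3$. We call the three *entries* of a letter its *value*, *mark* and *tag*. The coupling lives on $A_0^d\times A_1^d$.

**Twins.** Reserve $n$ pairs of coordinates. In each pair, the entries are uniform subject to the two target values being equal. These pairs are independent of each other and of the remaining coordinates, which form the *main block*.

**Symbols.** On disjoint coordinates of the main block, define:

- $n$ symbols of type 1, each the value of a source letter $X_0^i$;
- $n$ symbols of type 2, each the value of a target letter $X_1^i$;
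- $n'$ symbols of type 3, each the sum of the values of $X_0^i$ and $X_1^j$ for a pair $i\ne j$.

Attach distinct points of $\mathbb F_p$ to the symbols. A family is ${\rm RS}(u)$ if it consists of the evaluations, at its points, of a polynomial of degree less than $u$. For $u=0$ this means the zero polynomial. For a uniform polynomial, any $u$ evaluations are independent and uniform, and they determine it.

**Components.** Each of the following laws is uniform on the subspace defined by its constraint. The index $v$ ranges over $\{0,\dots,n\}$.

- Value law $\mathsf C$: the family of all symbols is ${\rm RS}(n)$.
- Value law $\mathsf T_v$: the family of symbols of types 1 and 3 is ${\rm RS}(n+1-v)$.
- Value law $\mathsf F$: no constraint.
- Mark law $\mathsf M_v$: the family of target marks of the type 2 coordinates is ${\rm RS}(v)$. Thus $\mathsf M_n$ imposes no constraint.

A *component* is the product of a value law, a mark law and uniform tags. The main block is a mixture of all components, with these relative weights:

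| Component | Laws | Weight |
|---|---|---|
| code | $(\mathsf C,\mathsf M_n)$ | $1$ |
| trap $v$ | $(\mathsf T_v,\mathsf M_v)$ | $\delta$ |
| free | $(\mathsf F,\mathsf M_n)$ | $\delta^2$ |
| every other pair | | $\delta^3$ |

There are at most $d^2$ components, and their total weight is at most $2$.

Finally, independently redraw each of the $6d$ entries uniformly with probability $1/p$. This defines $\pi$, which does not depend on the grid. Given all the other letters, each letter takes each element of its alphabet with probability at least $p^{-6}$.

#### The test event

Let $\mathcal B$ be the set of states in which one of the following holds:

1. Some twin pair shows two letters of $A_1$ with different values.
2. The number $V$ of type 2 coordinates showing a letter of $A_1$ is positive, and their marks are ${\rm RS}(V-1)$.

Consider the interpolant. Outside an event of probability $O(d^2\delta)$, the component is the code, no entry is redrawn, and no fresh uniform letter in (2) falls in $A$. The first case is then impossible. The second imposes one linear equation on independent uniform marks. Hence
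$$\mu_t(\mathcal B)\lesssim d^2\delta\qquad\text{for all }t\in[0,1].\tag{9}$$

#### Step 1: Reduction to an erasure sampler

Replace every letter outside $A$ by a blank. Given a state $x$, let $\pi_x$ be $\pi$ conditioned on $X_0^i=x^i$ whenever $x^i\in A_0$, and on $X_1^i=x^i$ whenever $x^i\in A_1$. We call the entries of these letters *visible*.

The *erasure sampler* starts from $\mu_0$. In step $k$, put $\lambda_k=h_k(1+\beta_{t_k})$, which is at most $2$. Coordinates in $A_1$ do not change. Every other coordinate $i$, independently,

- stays unchanged with probability $e^{-\lambda_k}$;
- receives a letter drawn from $\pi_x(X_1^i\in\cdot)$ with probability $h_k\beta_{t_k}e^{-\lambda_k}$;
- becomes blank otherwise.

**Lemma 3.** *The exact-score sampler, with letters outside $A$ blanked, can be coupled with the erasure sampler so that they agree throughout with probability $1-O(Kd^2/p)$.*

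*Proof.* At $t=0$ the posterior of $W$ is $\pi_x$. For $0<t<1$, expand the likelihood using (2). The posterior is a mixture indexed by the set $B$ of visible letters that are explained as fresh uniform letters. The term $B=\varnothing$ is $\pi_x$.

Since $c_t\le2\min\{a_t,b_t\}$, the weight of $B$ relative to $\varnothing$ is at most $(2p^6/m)^{|B|}$. So at every state the posterior is within $2d/p$ of $\pi_x$ in TV.

By (3), a coordinate in $A_1$ therefore moves with probability $O(d/p)$. Any other coordinate moves to $x^i+\sum_l(y_l-x^i)$. Here the $y_l$ are ${\rm Poisson}(h_k)$ many uniform letters and ${\rm Poisson}(h_k\beta_{t_k})$ many posterior draws of $X_1^i$. At cost $O(d/p)$, draw the latter from $\pi_x$.

The case of no draw and the case of a single posterior draw match the erasure sampler. If a uniform draw is present, the result is uniform, and lies in $A$ with probability at most $1/p$.

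The remaining case has at least two posterior draws. Their atoms are at most $1/p$, because tags are uniform. Thus the sum $u$ of all increments but the last vanishes with probability at most $1/p$. If $u\neq0$, at most one $y\in A$ has $y+u\in A$. So the result is blank with probability at least $1-2/p$. Summing over coordinates and steps proves the lemma. ∎

The *pattern* of a state records whether each coordinate is in $A_0$, blank, or in $A_1$. Under the erasure sampler, the patterns of the coordinates are independent Markov chains that do not depend on the letters. The twin pairs and the main block evolve independently.

#### Step 2: A violation leaves a permanent record

Condition on the whole sequence of patterns, and consider the main block. A symbol is visible when all its values are. At time $t_k$, let $U_k$ count the visible symbols of types 1 and 3, let $V_k$ count those of type 2, and put $N_k=U_k+V_k$. Note that $V_k$ is nondecreasing.

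A component is *silent at $k$* if the visible entries are independent and uniform under it. The code is silent exactly when $N_k\le n$. Trap $v$ is silent exactly when $U_k\le n+1-v$ and $V_k\le v$. The heaviest silent component is therefore unique:
$$\text{the code if }N_k\le n,\qquad\text{trap }V_k\text{ if }N_k=n+1,\qquad\text{the free component if }N_k>n+1.$$

We now define the component $\alpha_k$ that will dominate the posterior. Let $\alpha_0$ be the code. Let $\alpha_{k+1}$ be the heaviest silent component at $k+1$ if

- $\alpha_k$ is silent at $k+1$, or
- $\alpha_k$ is the code and $N_k<n$.

Otherwise let $\alpha_{k+1}=\alpha_k$. Stop at the first index $\tau$ for which $\alpha_\tau$ is a trap $v$ with $V_\tau>v$, and set $\tau=\infty$ if there is none. All of this depends only on the patterns.

By induction, for $k<\tau$:

- (i) if $\alpha_k$ is silent at $k$, it is the heaviest silent component;
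- (ii) if $\alpha_k$ is trap $v$, then $V_k=v$ and $U_k\ge n+1-v$;
- (iii) if $\alpha_k$ is not the code, then $N_k\ge n+1$.

**Lemma 4.** *Given any sequence of patterns with $\tau\le K$, the erasure sampler ends in $\mathcal B$ with probability $1-O(Kd^3\delta)$.*

*Proof.* Introduce a reference sampler that starts from the source law of the code. In each step $k<\tau$, it draws the new target letters independently, each from its conditional law under $\alpha_k$ given the visible entries.

*Law of the reference sampler.* We claim that for $k\le\tau$ its visible entries have their law under $\alpha_k$. We argue by induction.

Suppose first that $\alpha_k$ is the code and $N_k<n$. The visible entries and any one new letter contain at most $n$ symbols. So every new letter is uniform, and the visible entries at $k+1$ are independent and uniform. This is their law under the silent component $\alpha_{k+1}$.

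In all other cases the visible entries determine the polynomials of $\alpha_k$, if it has any. For a trap this follows from (ii). The hidden target letters are then conditionally independent, since the symbols use disjoint coordinates and each involves at most one target letter. The parallel update is thus exact, and the visible entries at $k+1$ have their law under $\alpha_k$. If $\alpha_{k+1}\ne\alpha_k$, both are silent at $k+1$ and give the same law. This proves the claim.

*Comparison before $\tau$.* For $k<\tau$, any other component with the same visible law as $\alpha_k$ has weight at most $\delta$ times that of $\alpha_k$. This is clear for the code, and follows from (i) if $\alpha_k$ is silent.

The remaining case is a non-silent trap $v$. By (ii), it leaves the visible marks unconstrained and imposes exactly $N_k-n-1\ge1$ independent equations on the visible values. The code and the traps $v'>v$ impose more equations on the values, and the traps $v'<v$ constrain the marks. All other components have weight at most $\delta^2$.

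Let $H_0$ be the hypothesis that the component is $\alpha_k$ and no entry of the main block was redrawn. Then $\pi(H_0)\ge\delta^3/4$. Write $P_H$ for the law of the visible entries under a hypothesis $H$. Under $P_{H_0}$, the mean posterior probability of a competing hypothesis $H$ is at most
$$\sum_y\min\Big\{P_{H_0}(y),\ \frac{\pi(H)}{\pi(H_0)}P_H(y)\Big\}.\tag{10}$$
There are three kinds of competitor.

- For "some entry was redrawn", (10) is at most $24d\delta^{-3}/p\le24d\delta$.
- For another component with the same visible law, it is at most $\delta$.
- For a component with a different visible law, it is at most $\delta^{-3}/p\le\delta$. Indeed, uniform laws on distinct subspaces $E,E'$ overlap in mass $|E\cap E'|/\max\{|E|,|E'|\}\le1/p$.

The mean posterior probability that $H_0$ fails is therefore $O(d^2\delta)$. The initial laws of the two samplers also differ by $O(d^2\delta)$, and each step draws at most $d$ letters. So they can be coupled to agree up to $\tau$ with probability $1-O(Kd^3\delta)$.

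*Persistence after $\tau$.* Let $\alpha_\tau$ be trap $v$. In the reference sampler, the visible target marks of type 2 are evaluations of a uniform polynomial $g$ of degree less than $v$. Suppose that at a step $k\ge\tau$ those of the erasure sampler still agree with $g$.

Consider the hypothesis that the mark law is $\mathsf M_v$ and none of its $n$ marks was redrawn. Every pair of a value law and a mark law has weight in $[\delta^3,1]$. Values and marks are independent given the component, also after redrawing. Hence, whatever the other visible entries are, the posterior probability that this hypothesis fails is at most $\delta^{-3}$ times its value in a simpler model. In that model the index of the mark law is uniform and only these marks are observed.

Since $V_k>v$, no other mark law has the same visible law as $\mathsf M_v$. By (10), the failure probability in the simpler model has mean $O(n^2/p)$ over $g$. So the probability that the first mark disagreeing with $g$ is drawn in step $k$ is $O(d\,\delta^{-3}n^2/p)=O(d^3\delta)$.

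If no such mark is drawn, the final $V_K\ge v+1$ marks are ${\rm RS}(v)$, and the output lies in $\mathcal B$. ∎

#### Step 3: Violations are frequent

Put $\Sigma=\sum_{k:\,t_k<3/4}h_k^2$.

**Lemma 5.** *If $n\Sigma\le1/256$, then $\mathbb P(\tau\le K)\ge c\theta-Cn\Sigma$.*

*Proof.* Every step with $t_k<3/4$ has length at most $1/16$. Consider the continuous-time pattern chain that goes from $A_0$ to blank at rate $1$, and from either of these to $A_1$ at rate $\beta_t$. It is in $A_0$ with probability $a_t$ and in $A_1$ with probability $b_t$.

On the steps with $t_k<3/4$, its transition kernel is within $O(h_k^2)$ of that of the erasure sampler. At total cost $O(n\Sigma)$, we may therefore use independent copies of this chain as the patterns.

The count $N_k$ depends on $2n+2n'\le6n$ independent *clocks*. These are the times at which the source letters used by symbols disappear and the target letters used by symbols appear. Their densities, $-a_t'$ and $b_t'$, lie in $[1/2,2]$.

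Let $\mathcal K=\{k:\ t_k\in[1/4,1/2],\ h_k\le1/n\}$. Among the steps with $t_k<3/4$, those longer than $1/n$ have total length at most $n\Sigma$. Hence $\sum_{k\in\mathcal K}h_k\ge1/8$. For $k\in\mathcal K$, let $E_k$ be the event that

- $N_k=n-1$;
- exactly two clocks ring in $(t_k,t_{k+1}]$, both of type 2;
- exactly one clock rings in $(t_{k+1},t_{k+1}+1/n]$, and it is of type 2.

This event implies $\tau\le K$. Indeed, if $\tau>k$, then $\alpha_k$ is the code by (iii), so $\alpha_{k+1}$ is trap $V_{k+1}$. It remains so until the step containing the next ring. That step starts before time $3/4$ and increases $V$, which triggers the stopping rule.

*First moment.* The last two conditions have probability
$$\gtrsim n^3\cdot h_k^2\cdot n^{-1}\cdot(1-4/n)^{6n}\gtrsim(nh_k)^2 .$$
Condition on them and on which three clocks ring. Then $N_k$ is a sum of independent Bernoulli variables. Apart from three of them, their parameters are within $O(1/n)$ of $a_{t_k}$, $b_{t_k}$ and $a_{t_k}b_{t_k}$ for the three types. By (5) the mean is $n+O(1)$, and the variance is $\asymp n$.

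We use Platonov's local limit theorem (see [11]). If $N$ is a sum of independent Bernoulli variables with variance $\sigma^2>0$, then
$$\sup_j\Big|\sigma\,\mathbb P(N=j)-(2\pi)^{-1/2}e^{-(j-\mathbb EN)^2/(2\sigma^2)}\Big|\le C/\sigma .$$
It follows that $\mathbb P(E_k)\gtrsim n^{3/2}h_k^2$.

*Second moment.* Condition on all clocks except those of type 1. The equality $N_k=n-1$ then prescribes the value of a binomial variable whose atoms are $O(n^{-1/2})$. Two type 2 clocks ring in step $k$ with probability $O((nh_k)^2)$. Hence $\mathbb P(E_k)\lesssim n^{3/2}h_k^2$.

For $k<l$ in $\mathcal K$, the equalities $N_k=N_l=n-1$ prescribe a trinomial vector with cell probabilities
$$1-a_{t_k}\gtrsim1,\qquad a_{t_k}-a_{t_l}\gtrsim t_l-t_k,\qquad a_{t_l}\gtrsim1 .$$
Such a vector is a triple of independent Poisson variables conditioned on an event of probability $\gtrsim n^{-1/2}$. A ${\rm Poisson}(\lambda)$ variable has atoms $O(\lambda^{-1/2})$, so the trinomial atoms are $O(n^{-1}(t_l-t_k)^{-1/2})$. Therefore
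$$\mathbb P(E_k\cap E_l)\lesssim n^3h_k^2h_l^2\,(t_l-t_k)^{-1/2}.$$

Set $Z=\sum_{k\in\mathcal K}\mathbf 1_{E_k}/(n^{3/2}h_k)$. Then $\mathbb EZ\gtrsim1$. Since
$$\sum_{k<l}h_k(t_l-t_k)^{-1/2}\le\int_0^{t_l}(t_l-u)^{-1/2}du\le2,$$
we also have $\mathbb EZ^2\lesssim Kn^{-3/2}+1$. Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim\theta$. ∎

#### Conclusion of the proof

If $t_k<3/4$, both coordinates of a given twin pair pass directly from $A_0$ to $A_1$ in step $k$ with probability
$$\big(h_k\beta_{t_k}e^{-\sum_{j\le k}\lambda_j}\big)^2\ge e^{-10}h_k^2/4 .$$
These events are disjoint in $k$. On each of them, the two values are independent and uniform, and never change again. The $n$ pairs are independent, so the erasure sampler ends in $\mathcal B$ with probability $\gtrsim\min\{1,n\Sigma\}$.

Fix a small universal $c_0>0$. If $n\Sigma\ge c_0\theta$, use this bound. Otherwise use Lemmas 4 and 5. In both cases Lemma 3 gives
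$$\hat\mu(\mathcal B)\ge c\theta-CKd^3\delta .$$

Now $\theta\ge1/K_*$, so $Kd^3\delta\le\theta/d$. For large $d$ we obtain $\hat\mu(\mathcal B)\gtrsim\theta$, while $\nu(\mathcal B)\lesssim\theta/d$ by (9). This proves the TV bound. For KL, data processing and (6) give
$${\rm KL}(\nu|\hat\mu)\ge\Big(\sqrt{\hat\mu(\mathcal B)}-\sqrt{\nu(\mathcal B)}\Big)^2\gtrsim\theta .\qquad∎$$

### A.5 Proof of Proposition 1: Fixed Coordinates

Take two blocks of $n=\lfloor d/2\rfloor$ coordinates. The parity of a block is the sum of its letters modulo $2$. A block is *free* if its source is uniform and its target is obtained by running the URW for unit time. It is *frozen at $b$* if its source and target coincide and are uniform among words of parity $b$. A leftover coordinate is always free.

Let $\delta\le1/5$. The coupling is a mixture of three product laws:

- (free, frozen at $0$), with probability $(1-\delta)/2$;
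- (frozen at $0$, free), with probability $(1-\delta)/2$;
- (frozen at $1$, frozen at $1$), with probability $\delta$.

The model is invariant under translations that preserve both parities. So the rates depend on the state only through its parities, and the parities of the sampler form a four-state Markov chain.

Let $F$ be the event that some frozen coordinate differs from its endpoints at time $t$. By (1), $\mathbb P(F)\le3d(1-t)/m$. Each parity class has $\mu_t$-mass at least $\delta/2$, so invariance gives
$$\mathbb P(F\mid X_t^{\rm I}=x)\le\frac{6d(1-t)}{m\delta}\qquad\text{for every }x .$$

Given the state and the mixture component, a free block has mean rates $1/m$, since its interpolant is the URW itself. Its odd shifts thus have total rate $n/2$. By (3), a frozen block has total bridge rate at most $2n\big(\mathbf 1_F/(1-t)+1/m\big)$.

Given $F^c$, the first block is free with probability $\frac12,1,0,0$ at parities $00,10,01,11$ respectively. Its total projected rate of odd shifts is therefore $n/4,\ n/2,\ 0,\ 0$, up to an error $O(d^2/(m\delta))$. The second block is symmetric. Dropping these errors changes the law of the parity chain by $O(d^2/(m\delta))$ in TV.

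In the resulting chain, $11$ is absorbing. A block with odd-shift rate $\lambda$ changes parity in step $k$ with probability $(1-e^{-2\lambda h_k})/2$. Let $y_k$ be the mass of $00$, let $z_k$ be the mass of $\{10,01\}$, and put $u=e^{-nh_k/2}$. Then
$$y_{k+1}=\frac{(1+u)^2}4y_k+\frac{1-u^2}2z_k,\qquad z_{k+1}=\frac{1-u^2}2y_k+\frac{1+u^2}2z_k .$$
Initially $y_0=z_0$. The inequality $z_k\le2y_k$ is preserved, because it implies
$$2y_{k+1}-z_{k+1}=(u+u^2)y_k+\frac{1-3u^2}2z_k\ge\frac{(1-u)(1+2u)}2z_k\ge0 .$$

Step $k$ absorbs mass $(1-u)^2y_k/4$. This is at least a fraction $(1-u)^2/12\gtrsim\min\{1,nh_k\}^2$ of the mass not yet absorbed. Since $\sum_kh_k\ge3/4$, Cauchy–Schwarz gives
$$\hat\mu(11)\ge c\min\{1,d^2/K\}-Cd^2/(m\delta).$$

On the other hand, $\mu_t(11)\le\delta+3d/m$ for every $t$. Take $\delta$ to be a small constant multiple of $1/K_*$, and then take the constant in $m\ge Cd^2K_*^2$ large. The TV and KL bounds follow as at the end of Appendix A.4. ∎
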